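\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{bm,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bk}{\bm{k}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bw}{\bm{\omega}}
\newcommand{\TK}{\mathcal{T}_K}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Ind}{\mathcal{I}_{\bm m}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\gd}{gd}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\arcosh}{arcosh}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Asymptotically Minimal Cutoff Regions for Fast Ewald Summation
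via a Sharp Remez Inequality in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast Ewald summation treats nearby pairs of particles directly and the rest of
the Coulomb interaction by the fast Fourier transform (FFT). When the split is
built from a prolate spheroidal wave function (PSWF), the cutoff region is a
ball, and the modes in the corners of the cubic FFT grid, almost half of the
total, are idle. We show that, to leading order, no other shape of cutoff region
can profit from them. The main step is an exact inequality: if a bounded function
on $\R^3$ has spectrum in $[-\omega,\omega]^3$ and modulus at most one outside a
set of volume $4\pi r^3/3$, then its modulus is at most $\cosh(\omega r)$.
Equality holds for a function with spectrum in the inscribed ball, and the
corresponding statement is false in high dimensions. We deduce that every
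translation-invariant split on a cubic grid with normalized $L^2$ error
$\varepsilon$ needs a cutoff region with the volume of at least
$(4/(3\pi^2)-o(1))\log^3(1/\varepsilon)$ grid cells. Here $\varepsilon\to0$, and
the number of grid points per side grows faster than $\log(1/\varepsilon)$. The
PSWF split attains this bound. The lower bound also holds for the FFT-based
algorithm with any window whose Fourier coefficients on the grid dominate their
aliases. Finally, if windows are compared by their $L^2$ leakage out of the
Fourier cube, the support of the tensor-product PSWF window can be reduced in
volume by the asymptotic factor $6/\pi$, and by no more.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The electrostatic potential of $n$ charges in a periodic box is usually computed
by Ewald's method~\cite{Ewald}. The Laplace kernel is written as
\begin{align}\label{eq:split}
  \frac1{|\bx|}=M(\bx)+R(\bx),
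\end{align}
where the residual kernel $R$ is summed over the pairs whose separation lies in a
cutoff region $S$, and the mollified kernel $M$ is summed in Fourier space.
Particle--mesh methods~\cite{HE,SPME} evaluate the second sum with the FFT on a
grid of $m^3$ points. In a box of side $L$ and volume $V=L^3$, the grid resolves
the wave vectors in a cube $[-\omega,\omega]^3$ with $\omega\approx\pi m/L$. For
uniformly distributed particles there are $n|S|/V$ neighbors and $m^3/n$ Fourier
modes per particle. Either number can be lowered at the expense of the other, so
the quality of a split is measured by their product $|S|m^3/V$. This is the
volume of $S$ counted in grid cells.

Splits based on the first PSWF were introduced by Jiang and
Greengard~\cite{DMK}. They were developed into fast Ewald methods by Liang et
al.~\cite{ESP} and by Bostr\"om, Tornberg and af Klinteberg~\cite{BTK}, whose
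formulation we follow. The residual kernel vanishes outside a ball of radius
$r_c$, and the truncation error decays like $e^{-\omega r_c}$, at twice the rate
of the Gaussian split. In~\cite{BTK} the method is described as optimal on the
grounds of the concentration property of the PSWF. Jiang, Liang and
Lu~\cite[Lemma~3.2]{JLL} have since proved that, among radial splits with a
square-integrable one-dimensional mollifier, the PSWF split uniquely minimizes
the relative force carried by the modes outside a ball.

These arguments are one-dimensional, and they do not see a mismatch in the
three-dimensional method. A radial split uses only the ball inscribed in the
Fourier cube, while the FFT also pays for the corners, which hold
$1-\pi/6\approx48\%$ of the modes (see~\cite[Section~3.7]{GGJ}). Along a body
diagonal the available bandwidth is $\sqrt3\,\omega$. One might therefore hope
that a non-radial split could use a shorter cutoff in that direction. The
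one-dimensional obstruction, applied along every line through the origin, only
asks for the volume of the octahedron inscribed in the cutoff ball. It leaves
room for a reduction of the number of neighbors by a factor of $\pi$.

The underlying question is of Remez type: how large can a bandlimited function be
if it is small outside a set of given volume? For trigonometric polynomials of
one variable the sharp answer is due to Tikhonov and Yuditskii~\cite{TY}. Abreu
and Speckbacher~\cite{AS} recently proved that intervals are also optimal for
$L^2$ concentration on the line. In several variables, the sharp inequality for
algebraic polynomials was obtained by restriction to rays by Brudnyi and
Ganzburg~\cite{BG}; see~\cite{Ganzburg,Kroo} for further developments. For
trigonometric polynomials on $[0,2\pi)^3$ of degree $K$ in each variable and a
small exceptional set $S$, the best published bound we know of is
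$\exp(6K|S|^{1/3})$, due to Nursultanov and Tikhonov~\cite{NT} (see
also~\cite{TT}). The argument with lines replaces $6$ by
$(3/4)^{1/3}\approx0.91$ in the limit $|S|\to0$. We show that the sharp constant
in this limit is $(3/(4\pi))^{1/3}\approx0.62$.

Our results are the following.
\begin{itemize}
\item An exact Remez inequality for bounded functions on $\R^3$ with spectrum in
a cube, together with a periodic version (Theorems~\ref{thm:periodic}
and~\ref{thm:free}). On $\R^3$ the ball is an extremal exceptional set, and the
constant is the same as for spectrum in the inscribed ball. The analogous
inequality fails in all sufficiently high dimensions
(Proposition~\ref{prop:highdim}).
\item A lower bound for the $L^2$ truncation error of every
translation-invariant split of the periodic Coulomb kernel, for a measurable
cutoff region of any shape and of volume at most $4\pi r^3/3$, with $r\le L/4$
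and $\omega r$ large (Theorem~\ref{thm:split}). It matches the PSWF error up to
a power of $\omega r$ and a relative change $\mathcal O(r^2/L^2)$ in the
exponent. It carries over to the fast algorithm under a condition on the window
that the usual choices satisfy (Proposition~\ref{prop:rms}).
\item The least cutoff volume at a given tolerance, with its leading constant,
for small tolerances and large grids (Corollary~\ref{cor:volume}).
\item Bounds, matching up to a power of the bandwidth, for the least $L^2$
leakage out of the Fourier cube of a window whose support has given volume
(Proposition~\ref{prop:window}).
\end{itemize}

Section~\ref{sec:prelim} fixes notation and collects one-dimensional tools, and
Section~\ref{sec:ewald} describes the class of methods. The Remez inequality is
proved in Section~\ref{sec:remez} and applied to splits and windows in
Section~\ref{sec:error}. Section~\ref{sec:param} restates the bounds in terms of
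a tolerance, and Section~\ref{sec:concl} lists what remains open.

\section{Mathematical preliminaries}
\label{sec:prelim}

\subsection{Basic definitions and notation}

Let $\Omega=\R^3/(L\Z^3)$ and $\bw_{\bk}=2\pi\bk/L$. For an integer $K\ge1$ we set
\begin{align}
  \TK:=\operatorname{span}\{e^{\ii\bw_{\bk}\cdot\bx}:\bk\in\Z^3,\ |\bk|_\infty\le K\},
  \qquad \omega:=\frac{2\pi K}{L}.
\end{align}
The periodization of a function $f$ on $\R^3$ is written $\tilde f$, and
$c_{\bk}$ denotes a Fourier series coefficient. The \emph{spectrum} of a bounded
function is the support of its distributional Fourier transform. We write
$\sinc t=\sin t/t$, and $B_r$ for the closed ball of radius $r$ about the origin.
The \emph{volume radius} of a measurable set $S$ in $\R^3$ or $\Omega$ is
\begin{align}
  r(S):=\bigl(3|S|/(4\pi)\bigr)^{1/3}.
\end{align}

The Gudermannian function
\begin{align}
  \gd s:=\int_0^s\frac{\mathrm{d}t}{\cosh t}
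  =\arccos\frac1{\cosh s}=2\arctan\Bigl(\tanh\frac s2\Bigr),\qquad s\ge0,
\end{align}
is increasing and concave, with range $[0,\pi/2)$. The size of the box enters our
bounds through
\begin{align}
  r_*:=\frac L\pi\gd^{-1}\Bigl(\frac{\pi r}L\Bigr)
  =\int_0^r\sec\frac{\pi t}{L}\dd t,\qquad 0\le r<\frac L2 .
\end{align}
Since $\sec x\le1+x^2$ on $[0,1]$,
\begin{align}\label{eq:rstar}
  r\le r_*\le r\bigl(1+(\pi r/L)^2\bigr)\qquad\text{for } r\le L/4 .
\end{align}

\subsection{The extremal function}

For $\omega,r\ge0$ and $\bx\in\R^d$ let
\begin{align}\label{eq:D}
  D_{\omega,r}(\bx):=\cos\bigl(\omega\sqrt{|\bx|^2-r^2}\bigr).
\end{align}
For $d=1$ this is the limiting Dolph--Chebyshev pattern of van der
Maas~\cite{vdM}. It satisfies
$|D_{\omega,r}|\le D_{\omega,r}(\bm0)=\cosh(\omega r)$ on $\R^d$, and
$|D_{\omega,r}|\le1$ for $|\bx|\ge r$. It extends to an entire function of
$\bm z=\bx+\ii\by$. With $\zeta=\bm z\cdot\bm z-r^2$ we have
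\begin{align}\label{eq:type}
  (\operatorname{Im}\sqrt\zeta)^2=\tfrac12(|\zeta|-\operatorname{Re}\zeta)
  \le|\by|^2+r^2 .
\end{align}
By the Paley--Wiener--Schwartz theorem, the spectrum of $D_{\omega,r}$ lies in
$B_\omega$.

\subsection{One-dimensional inequalities}

We use the sharp Remez inequality in the following form, rescaled to period
$\pi$. Here $T_{2K}$ is the Chebyshev polynomial of degree $2K$.

\begin{theorem}[see {\cite[Theorem~1.1]{TY}}]\label{thm:TY}
Let $q(x)=\sum_{|k|\le K}q_ke^{2\ii kx}$. If the set where $|q|>1$ has length
$s<\pi$ in one period, then
\begin{align}
  \max_{x\in\R}|q(x)|\le T_{2K}\bigl(\sec(s/2)\bigr)=\cosh\bigl(2K\gd^{-1}(s/2)\bigr).
\end{align}
\end{theorem}

We also need an elementary inequality, and a form of Bernstein's inequality that
allows an exceptional set.

\begin{lemma}\label{lem:gd}
For $E\ge0$ we have $3\int_0^E\gd(s)\tanh(s)\dd s\ge E\,(\gd E)^2$.
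\end{lemma}

\begin{lemma}\label{lem:bernstein}
Let $f$ be a real trigonometric polynomial on $\Omega$ with wave vectors in
$[-\Lambda,\Lambda]^3$. Let $\tau,\lambda>0$, and suppose that $|f|\le\tau$
outside a measurable set $A$. Then for each $j\in\{1,2,3\}$ there is a set
$A'\supset A$ with $|A'|\le(1+1/\lambda)|A|$ such that
$|\partial_jf|\le(1+\lambda)\Lambda\tau$ outside $A'$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Ewald summation with a general cutoff region}
\label{sec:ewald}

Let $\tilde G\in L^2(\Omega)$ be the periodic Coulomb kernel, that is, the
solution with mean zero of $-\Delta\tilde G=4\pi(\delta_{\bm0}-1/V)$. A
\emph{cutoff region} is any measurable set $S\subset\Omega$. A \emph{residual
kernel} is any $R\in L^2(\Omega)$ that vanishes outside $S$. We assume no
symmetry, convexity or smoothness, and $R$ need not come from a mollifier. Since
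$R$ can cancel any error on $S$, the least error that $S$ allows is
\begin{align}\label{eq:E}
  \Err(S,K):=\inf_{M\in\TK}\|\tilde G-M\|_{L^2(\Omega\setminus S)} .
\end{align}
The product $\sqrt\omega\,\Err(S,K)$ does not depend on the unit of length. We
call it the \emph{normalized error}.

Let $\Ind$ be the centered FFT index set with $m^3$ elements, and let
$K=\lfloor m/2\rfloor$. Both Fourier-space algorithms of~\cite{BTK} apply a
kernel of the form
\begin{align}\label{eq:mesh}
  M_h(\bx,\by)=\sum_{\bk\in\Ind}d_{\bk}\,\Phi_{\bk}(\bx)\overline{\Phi_{\bk}(\by)} .
\end{align}
In direct summation $\Phi_{\bk}(\bx)=e^{-\ii\bw_{\bk}\cdot\bx}$. In fast
summation with a real window $\tilde\varphi\in L^2(\Omega)$ and grid spacing
$h=L/m$,
\begin{align}
  \Phi_{\bk}(\bx)=\sum_{\bm l\in\Ind}\tilde\varphi(\bx-h\bm l)\,e^{-\ii\bw_{\bk}\cdot h\bm l}
  =m^3\sum_{\bp\in\bk+m\Z^3}\overline{c_{\bp}(\tilde\varphi)}\,e^{-\ii\bw_{\bp}\cdot\bx}.
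\end{align}
We allow an arbitrary diagonal scaling $d_{\bk}$, and require of the window that
\begin{align}\label{eq:lowpass}
  |c_{\bk+m\bm n}(\tilde\varphi)|\le|c_{\bk}(\tilde\varphi)|,
  \qquad \bk\in\Ind,\ \bm n\in\Z^3 .
\end{align}
This holds for B-splines and untruncated Gaussians. It also holds for the PSWF
window of~\cite{BTK} with its band edge at $\pi/h$ and bandlimit $c\ge\sqrt3$,
because the first PSWF $\psi_0^c$ decreases on $[0,1]$ and satisfies
\begin{align}\label{eq:pswftail}
  |\psi_0^c(s)|\le\psi_0^c(1),\qquad s\ge1,
\end{align}
by~\cite[Lemma~4]{BTK}.

Let $\bm\rho=(\rho_j)_{j=1}^n$ be real charges with sum zero, placed at
independent uniformly distributed points $\bx_j$. With
$e(\bx,\by)=(\tilde G-R)(\bx-\by)-M_h(\bx,\by)$, the mean square error of the
potential is
\begin{align}
  \mathrm{err}^2:=\mathbb E\,\frac1V\int_\Omega
  \Bigl|\sum_{j=1}^n\rho_j\,e(\bx,\bx_j)\Bigr|^2\dd\bx .
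\end{align}

\begin{proposition}\label{prop:rms}
For direct summation, and for fast summation with a window that
satisfies~\eqref{eq:lowpass},
\begin{align}
  \mathrm{err}\ge\frac{\|\bm\rho\|_2}{\sqrt{2V}}\,\Err(S,K).
\end{align}
\end{proposition}

\begin{proof}
Expand kernels in the orthonormal basis
$V^{-1}e^{-\ii\bw_{\bp}\cdot\bx}e^{\ii\bw_{\bq}\cdot\by}$ of
$L^2(\Omega\times\Omega)$. The structure factor
$\sum_j\rho_je^{\ii\bw_{\bq}\cdot\bx_j}$ vanishes for $\bq=\bm0$. Its values for
$\bq\ne\bm0$ are orthogonal random variables with mean square $\|\bm\rho\|_2^2$.
Hence the coefficients $e_{\bp\bq}$ of $e$ satisfy
\begin{align}
  \mathrm{err}^2=\frac{\|\bm\rho\|_2^2}{V^2}\sum_{\bp}\sum_{\bq\ne\bm0}|e_{\bp\bq}|^2 .
\end{align}
The kernel $(\tilde G-R)(\bx-\by)$ is diagonal, with entries
$b_{\bq}=Vc_{-\bq}(\tilde G-R)$. Parseval's theorem and~\eqref{eq:E} give
$\sum_{\bq\notin\Ind}|b_{\bq}|^2\ge V\Err(S,K)^2$.

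Let $a_{\bp\bq}$ be the coefficients of $M_h$. Fix $\bq\notin\Ind$, and let
$\bk\in\Ind$ be congruent to $\bq$ modulo $m$. In direct summation
$a_{\bq\bq}=0$. In fast summation, $|a_{\bq\bq}|$ and $|a_{\bk\bq}|$ are the same
multiple of $|c_{\bq}(\tilde\varphi)|^2$ and
$|c_{\bk}(\tilde\varphi)c_{\bq}(\tilde\varphi)|$, respectively. In both cases
$|a_{\bq\bq}|\le|a_{\bk\bq}|$, and so
\begin{align}
  |e_{\bq\bq}|^2+|e_{\bk\bq}|^2\ge|b_{\bq}-a_{\bq\bq}|^2+|a_{\bq\bq}|^2
  \ge\tfrac12|b_{\bq}|^2 .
\end{align}
Summing over $\bq\notin\Ind$ proves the claim.
\end{proof}

\section{A sharp Remez inequality for spectrum in a cube}
\label{sec:remez}

The cube and its inscribed ball have the same extent only in the coordinate
directions. We therefore replace oblique lines by curves that go to infinity in
those directions only. In the plane, for a large box, these are the curves
$(a_1/\sin\theta,\,a_2/\cos\theta)$, whose distance from the origin is
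$a_1+a_2$. Each of them bounds a complex analytic disc through the origin.
Estimating plurisubharmonic functions by their means over such discs is a
standard device~\cite{Poletsky}. The point of this particular family is that a
suitable average of its boundary measures is exactly Lebesgue measure. The third
variable is then handled by Theorem~\ref{thm:TY}.

\subsection{An integral inequality in two variables}

Let $J(w)=\log|w+\sqrt{w^2-1}|\ge0$ be the Green function of
$\CC\setminus[-1,1]$ with pole at infinity, extended by zero to $[-1,1]$. It is
continuous and subharmonic on $\CC$, it satisfies $J(w)\le1+\log^+|w|$, and
$J(w)=\arcosh|w|$ for real $w$ with $|w|\ge1$. In this subsection the period is
$\pi$, and
\begin{align}\label{eq:u}
  q(x_1,x_2)=\sum_{|k_1|,|k_2|\le K}q_{k_1k_2}\,e^{2\ii(k_1x_1+k_2x_2)},
  \qquad u:=\frac{J(q)}{2K}.
\end{align}

\begin{lemma}\label{lem:disc}
Let $\sigma_1,\sigma_2>0$ and $a_j=\sinh\sigma_j$. Then
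\begin{align}\label{eq:disc}
  u(0,0)-\sigma_1-\sigma_2\le\frac1{2\pi}\int_0^{2\pi}
  u\Bigl(\arctan\frac{a_1}{\sin\theta},\,\arctan\frac{a_2}{\cos\theta}\Bigr)\dd\theta .
\end{align}
\end{lemma}

\begin{proof}
Define
\begin{align}
  \zeta_1(w)=\frac{w^2-2a_1w-1}{w^2+2a_1w-1},\qquad
  \zeta_2(w)=\frac{w^2+2\ii a_2w+1}{w^2-2\ii a_2w+1},
\end{align}
and let $f=\sum q_{k_1k_2}\zeta_1^{k_1}\zeta_2^{k_2}$. Then
$\zeta_1(0)=\zeta_2(0)=1$, so $f(0)=q(0,0)$. On the unit circle,
\begin{align}
  \zeta_1(e^{\ii\theta})=\frac{\sin\theta+\ii a_1}{\sin\theta-\ii a_1},\qquad
  \zeta_2(e^{\ii\theta})=\frac{\cos\theta+\ii a_2}{\cos\theta-\ii a_2}.
\end{align}
Since $e^{2\ii\arctan t}=(1+\ii t)/(1-\ii t)$, the integrand in~\eqref{eq:disc}
equals $J(f(e^{\ii\theta}))/(2K)$.

In the closed unit disc, $\zeta_1$ has one simple zero and one simple pole, at
$-e^{-\sigma_1}$ and $e^{-\sigma_1}$. Likewise $\zeta_2$ has one simple zero and
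one simple pole, at $\ii e^{-\sigma_2}$ and $-\ii e^{-\sigma_2}$. Thus $f$ is
holomorphic there, apart from poles of order at most $K$ at these four distinct
points. Let $B$ be the Blaschke product with simple zeros at the four points, so
that $|B(0)|=e^{-2(\sigma_1+\sigma_2)}$. The function $J(f)+K\log|B|$ is
subharmonic away from the four points and bounded above near them. It therefore
extends to a subharmonic function in the disc. It is continuous up to the unit
circle, where $|B|=1$. The sub-mean value inequality gives
\begin{align}
  J(f(0))-2K(\sigma_1+\sigma_2)\le\frac1{2\pi}\int_0^{2\pi}J(f(e^{\ii\theta}))\dd\theta ,
\end{align}
which is~\eqref{eq:disc}.
\end{proof}

\begin{proposition}\label{prop:mean}
Let $u$ be given by~\eqref{eq:u}, and let $E=u(0,0)$. Then
\begin{align}\label{eq:mean}
  \int_{(-\pi/2,\pi/2)^2}u\dd x_1\dd x_2\ \ge\ 2\pi\int_0^E\gd(s)\tanh(s)\dd s .
\end{align}
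\end{proposition}

\begin{proof}
Since $u\ge0$, the left side of~\eqref{eq:disc} may be replaced by its positive
part. We integrate the resulting inequality over $a_1,a_2>0$ against
\begin{align}
  \mathrm{d}\mu=\frac{4\pi\dd a_1\dd a_2}{(1+a_1^2+a_2^2)^2}.
\end{align}

On the right, fix $\theta$ and substitute $a_1=t_1\sin\theta$,
$a_2=t_2\cos\theta$. Each quarter of the circle corresponds to one quadrant of
the $(t_1,t_2)$-plane. By Tonelli's theorem, the result is the integral over
$\R^2$ of $u(\arctan t_1,\arctan t_2)$ against the weight
\begin{align}\label{eq:feynman}
  \int_0^{\pi/2}\frac{2\sin\theta\cos\theta\dd\theta}
  {(1+t_1^2\sin^2\theta+t_2^2\cos^2\theta)^2}
  =\frac1{(1+t_1^2)(1+t_2^2)} .
\end{align}
Here we put $\lambda=\sin^2\theta$ and used Feynman's formula
$\int_0^1(\lambda X+(1-\lambda)Y)^{-2}\dd\lambda=1/(XY)$. The
weight~\eqref{eq:feynman} is the Jacobian of $x_j=\arctan t_j$, so we obtain the
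left side of~\eqref{eq:mean}.

The other side of the integrated inequality is
\begin{align}
  \int(E-\sigma_1-\sigma_2)_+\dd\mu=\int_0^EN(s)\dd s,\qquad
  N(s):=\mu\{\sigma_1+\sigma_2<s\}.
\end{align}
In the variables $s=\sigma_1+\sigma_2$ and $v=\sigma_1-\sigma_2$ we have
$1+a_1^2+a_2^2=\cosh s\cosh v$ and
$\mathrm{d}a_1\dd a_2=\frac14(\cosh s+\cosh v)\dd s\dd v$. Therefore
\begin{align}
  N'(s)=\pi\int_{-s}^s\frac{\cosh s+\cosh v}{\cosh^2s\,\cosh^2v}\dd v
  =2\pi\Bigl(\frac{\tanh s}{\cosh s}+\frac{\gd s}{\cosh^2s}\Bigr).
\end{align}
Since $N(0)=0$, it follows that $N(s)=2\pi\gd(s)\tanh(s)$.
\end{proof}

\subsection{The inequality in three variables}

The next theorem says that Theorem~\ref{thm:TY} holds unchanged in three
dimensions if the length of the exceptional set is replaced by the diameter of a
ball of equal volume.

\begin{theorem}\label{thm:periodic}
Let $Q\in\TK$, and suppose that $|Q|\le1$ outside a measurable set
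$S\subset\Omega$ with $r(S)\le r<L/2$. Then
\begin{align}\label{eq:periodic}
  \|Q\|_\infty\le T_{2K}\Bigl(\sec\frac{\pi r}L\Bigr)=\cosh(\omega r_*).
\end{align}
\end{theorem}

\begin{proof}
We may take $L=\pi$ and assume that $\|Q\|_\infty=\cosh(2KE)$ with $E>0$.
Translate $Q$, multiply it by a constant of modulus one, and take the real part.
This reduces the problem to a real $Q\in\TK$ with $Q(\bm0)=\|Q\|_\infty$. Define
$u$ by~\eqref{eq:u} with $q(x_1,x_2)=Q(x_1,x_2,0)$. Then $0\le u\le E=u(0,0)$ on
$\R^2$.

Fix $(x_1,x_2)$ with $u(x_1,x_2)>0$. The polynomial $x_3\mapsto Q(x_1,x_2,x_3)$
has modulus $\cosh(2Ku(x_1,x_2))$ at $x_3=0$. By Theorem~\ref{thm:TY}, its
modulus exceeds one on a set of length at least $2\gd u(x_1,x_2)$. (If that set
has full length $\pi$, the bound is trivial.) By concavity,
$\gd u\ge u\gd(E)/E$. Fubini's theorem, Proposition~\ref{prop:mean} and
Lemma~\ref{lem:gd} now give
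\begin{align}
  |S|\ge\frac{2\gd E}{E}\int u\dd x_1\dd x_2
  \ge\frac{4\pi\gd E}{E}\int_0^E\gd(s)\tanh(s)\dd s
  \ge\frac{4\pi}3(\gd E)^3 .
\end{align}
Hence $\gd E\le r$, that is, $E\le r_*$. Since $\omega=2K$, this
is~\eqref{eq:periodic}.
\end{proof}

\begin{theorem}\label{thm:free}
Let $F$ be a bounded continuous function on $\R^3$ with spectrum in
$[-\omega,\omega]^3$, where $\omega>0$. If $|F|\le1$ outside a measurable set $S$
with $r(S)\le r<\infty$, then
\begin{align}\label{eq:free}
  \|F\|_\infty\le\cosh(\omega r).
\end{align}
For all $\omega$ and $r$, equality holds for $F=D_{\omega,r}$ and $S=B_r$.
\end{theorem}

\begin{proof}
By translation it suffices to bound $|F(\bm0)|$. We use Levitan's periodization.
For a large integer $K$ put $L=2\pi K/\omega$ and
$\chi(\bx)=\prod_j\sinc^2(\pi x_j/L)$. Then $\chi\ge0$ and $\tilde\chi=1$, and
$\chi$ vanishes on $L\Z^3\setminus\{\bm0\}$. The spectrum of $\chi$ lies in
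$[-2\pi/L,2\pi/L]^3$. The periodization $Q$ of $F\chi$ therefore belongs to
$\mathcal T_{K+1}$, and $Q(\bm0)=F(\bm0)$. Each value $Q(\bx)$ is a convex
combination of the values of $F$ on $\bx+L\Z^3$. Thus $|Q|\le1$ outside the image
of $S$ in $\Omega$, whose volume is at most $|S|$. Theorem~\ref{thm:periodic}
gives $|F(\bm0)|\le\cosh((\omega+2\pi/L)r_*)$, and~\eqref{eq:free} follows as
$K\to\infty$. The statement on equality follows from the properties
of~\eqref{eq:D}.
\end{proof}

\begin{remark}[Parallelepipeds]
By a linear change of variables and a modulation, Theorem~\ref{thm:free} extends
to spectrum in any parallelepiped $\Sigma$. The sharp bound is then
$\cosh\bigl((3|S||\Sigma|/(32\pi))^{1/3}\bigr)$.
\end{remark}

\subsection{The role of the dimension}

\begin{remark}[Two dimensions]
Theorems~\ref{thm:periodic} and~\ref{thm:free} also hold in the plane, with
$r(S)=(|S|/\pi)^{1/2}$. Apply Lemma~\ref{lem:disc} to a polynomial in $x_1$
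alone, let $\sigma_2\to0$, and integrate against $\pi(1+a_1^2)^{-3/2}\dd a_1$.
Since $\int_0^{\pi/2}\sin\theta\,(1+t^2\sin^2\theta)^{-3/2}\dd\theta=(1+t^2)^{-1}$,
this gives $\int u\dd x_1\ge\pi\log\cosh E$ in place of~\eqref{eq:mean}.
Lemma~\ref{lem:gd} is replaced by $2\log\cosh E\ge E\gd E$. The difference of
the two sides vanishes at $0$ together with its derivative, and its second
derivative is $(E\sinh E-2\cosh E+2)/\cosh^2E\ge0$.
\end{remark}

In high dimensions, on the other hand, the corners of the cube do help. Let
$\kappa_d$ be the volume of the unit ball in $\R^d$, and let
$r(S)=(|S|/\kappa_d)^{1/d}$ for $S\subset\R^d$.

\begin{proposition}\label{prop:highdim}
There is an absolute constant $C$ such that for every $d\ge2$ some bounded
continuous function $F$ on $\R^d$ with spectrum in $[-2,2]^d$ satisfies
\begin{align}
  F(\bm0)=\cosh\lfloor d/2\rfloor,\qquad r(\{|F|>1\})\le Cd^{3/4}.
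\end{align}
In particular, the analogue of~\eqref{eq:free} fails for all sufficiently large $d$.
\end{proposition}

\begin{proof}
Let $p=\lfloor d/2\rfloor$ and
\begin{align}
  F(\bx)=D_{1,p}(\bx)\prod_{j=1}^d\frac{D_{1,2}(x_j)}{\cosh2}.
\end{align}
The spectrum lies in $B_1+[-1,1]^d\subset[-2,2]^d$, and $F(\bm0)=\cosh p$. Each
factor in the product has modulus at most one, and at most $1/\cosh2<1/e$ if
$|x_j|\ge2$. Hence $|F(\bx)|>1$ implies that $|\bx|<p$ and that $|x_j|<2$ for at
least $d-p$ indices $j$. Such points fill a volume of at most
$2^d\,4^{d-p}\kappa_p\,p^p$. Since $\log\kappa_d=-\frac d2\log d+\mathcal O(d)$,
the logarithm of this bound is $\frac d4\log d+\mathcal O(d)$. Dividing the bound
by $\kappa_d$ and taking the $d$th root proves the claim.
\end{proof}

\section{Theoretical error bounds for splits and window functions of arbitrary shape}
\label{sec:error}

\subsection{Kernel split truncation errors}

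\begin{theorem}\label{thm:split}
There is an absolute constant $c_0$ with the following property. Let $r\le L/4$
and $c:=\omega r\ge c_0$. Then every measurable $S\subset\Omega$ with $r(S)\le r$
satisfies
\begin{align}\label{eq:lower}
  \sqrt\omega\,\Err(S,K)\ \ge\ c^{-5}e^{-\omega r_*}\ \ge\ c^{-5}e^{-c(1+(\pi r/L)^2)},
\end{align}
while the ball satisfies
\begin{align}\label{eq:upper}
  \sqrt\omega\,\Err(B_r,K)\le9e^{-c}.
\end{align}
\end{theorem}

For the lower bound we apply Theorem~\ref{thm:periodic} to the charge density
that generates $M$. The set $S$ may be very irregular, so interior estimates do
not show that this density is small outside $S$. We use
Lemma~\ref{lem:bernstein} instead.

\begin{proof}[Proof of~\eqref{eq:lower}]
The second inequality is~\eqref{eq:rstar}. For the first, choose the unit of
length so that $\omega=1$. Then $r=c$ and $L\ge4c$. We take $c$ sufficiently
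large throughout, and $C$ denotes absolute constants. Let $M\in\TK$, which we may
assume to be real, and put
\begin{align}
  \varepsilon:=\|\tilde G-M\|_{L^2(\Omega\setminus S)},\qquad
  t:=\max(\varepsilon/c,\ e^{-2c}),\qquad
  \gamma:=\frac1V-\frac{\Delta M}{4\pi}\in\TK .
\end{align}

\emph{Step 1: replacing $\tilde G$ by a trigonometric polynomial.}
Let $r_0=c^{2/3}$, $a=r_0/5$ and $p=\lceil c\rceil$. Let
$\eta(\bx)=Z^{-1}\sinc^{2p}(|\bx|/a)$, where $Z$ is such that
$\int_{\R^3}\eta=1$. The function $\sinc(|\bx|/a)$ is the Fourier transform of a
measure on the sphere of radius $1/a$. Hence $\eta$ has spectrum in $B_\Lambda$,
where $\Lambda=2p/a$ and $1\le\Lambda\le20c^{1/3}$. For $|\bx|\le a/\sqrt p$ we
have $\sinc^{2p}(|\bx|/a)\ge(1-\frac1{6p})^{2p}\ge\frac23$. Since
$a^2/p\ge1/50$, it follows that $Z^{-1}\le C$.

By Newton's theorem, the potential of $\eta$ and the associated residual kernel are
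\begin{align}\label{eq:W}
  W(\bx)=\int_{\R^3}\frac{\eta(\by)\dd\by}{\max(|\bx|,|\by|)},\qquad
  R_0(\bx)=\frac1{|\bx|}-W(\bx).
\end{align}
Thus $0\le R_0(\bx)\le|\bx|^{-1}\int_{|\by|>|\bx|}\eta$, and $R_0\in L^1(\R^3)$.
From $\eta(\bx)\le C(a/|\bx|)^{2p}$ we obtain
\begin{align}\label{eq:tail}
  \int_{|\bx|>r_0}(\eta+R_0)\dd\bx\le(1+2\pi)\int_{|\bx|>r_0}|\bx|^2\eta\dd\bx
  \le Cr_0^5\,25^{-c}\le e^{-2c}.
\end{align}
Let $f=\tilde G-\tilde R_0-M$. Since $-\Delta R_0=4\pi(\delta_{\bm0}-\eta)$,
\begin{align}\label{eq:poisson}
  \Delta f=4\pi(\gamma-\tilde\eta).
\end{align}
After a change on a null set, $f$ is therefore a real trigonometric polynomial
with wave vectors in $[-\Lambda,\Lambda]^3$.

By Chebyshev's inequality, the points outside $S$ where $|\tilde G-M|>t$ have
volume at most $c^2$. By~\eqref{eq:tail}, the points of $\Omega$ outside
$B_{r_0}$ where $\tilde\eta+\tilde R_0>t$ have volume at most $1$. Let $S_1$ be
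the union of these two sets, $S$, $B_{r_0}$ and the null set. Then
\begin{align}\label{eq:S1}
  r(S_1)\le c+1,\qquad |f|\le2t\ \text{ and }\ 0\le\tilde\eta\le t\ \text{ outside }S_1 .
\end{align}

\emph{Step 2: an upper bound for $\gamma$.}
For each $j$, apply Lemma~\ref{lem:bernstein} with $\lambda=c$, first to $f$ and
then to $\partial_jf$. This adds a set of volume at most $(3/c)|S_1|$ to $S_1$,
and outside the enlarged set $|\partial_j^2f|\le2(1+c)^2\Lambda^2t$. The union
$S_2$ of the three enlarged sets has volume at most $(1+9/c)|S_1|$, so
$r(S_2)\le c+7\le L/3$. By~\eqref{eq:poisson} and~\eqref{eq:S1},
$|\gamma|\le Cc^{8/3}t$ outside $S_2$. The derivative of $r\mapsto r_*$ is at
most $2$ on $[0,L/3]$. Theorem~\ref{thm:periodic} therefore gives
\begin{align}\label{eq:gamma}
  \delta:=\|\gamma\|_\infty\le Cc^{8/3}\,t\,e^{r_*}.
\end{align}

\emph{Step 3: $t$ and $\delta$ cannot both be small.}
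Regard $f$ as a periodic function on $\R^3$. Every ball of radius $3c/2$ embeds
in $\Omega$, and by~\eqref{eq:S1} at most half of it lies in $S_1$. Let $f$
attain its minimum $-\nu$ at $\bx_0$. By~\eqref{eq:poisson}, the function
$f-\frac{2\pi}3\delta|\bx-\bx_0|^2$ is superharmonic. If $\nu\ge0$, averaging it
over the ball of radius $3c/2$ about $\bx_0$ gives
$-\nu\ge-\nu/2-2t-\frac{3\pi}2\delta c^2$. In all cases, then,
\begin{align}\label{eq:nu}
  \nu\le4t+3\pi\delta c^2 .
\end{align}

Since $\Delta W=-4\pi\eta$ and $\tilde\eta\ge\eta$, the function
$f-W-\frac{2\pi}3\delta|\bx|^2$ is also superharmonic. We have $W\le1/(6c)$ on
the sphere $|\bx|=6c$, so the minimum principle gives
\begin{align}
  f\ge W-\nu-\frac1{6c}-24\pi\delta c^2\qquad\text{in }B_{6c}.
\end{align}
By~\eqref{eq:W} and~\eqref{eq:tail}, $W\ge1/(2c)$ in $B_{3c/2}$. This ball
contains a point outside $S_1$, and there $f\le2t$. Together with~\eqref{eq:nu}
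this yields
\begin{align}\label{eq:notsmall}
  \frac1{3c}\le6t+27\pi\delta c^2 .
\end{align}

Inserting~\eqref{eq:gamma} into~\eqref{eq:notsmall} gives
$t\ge C^{-1}c^{-17/3}e^{-r_*}$. By~\eqref{eq:rstar} we have $r_*\le1.7c$, so this
exceeds $e^{-2c}$. Hence $t=\varepsilon/c$, and
$\varepsilon\ge C^{-1}c^{-14/3}e^{-r_*}\ge c^{-5}e^{-r_*}$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:upper}]
Let $\hat\gamma(\bm\xi)=D_{r,\omega}(\bm\xi)/\cosh c$ and
$\hat R(\bm\xi)=4\pi(1-\hat\gamma(\bm\xi))/|\bm\xi|^2$. Since $\hat\gamma$ is an
entire function of $\bm\xi\cdot\bm\xi$ with $\hat\gamma(\bm0)=1$, the function
$\hat R$ is entire. It lies in $L^2(\R^3)$, and by~\eqref{eq:type} it is bounded
by a multiple of $e^{r|\operatorname{Im}\bm\xi|}$. Thus it is the Fourier
transform of a function $R\in L^2$ supported in $B_r$. For $\bk\ne\bm0$,
\begin{align}
  c_{\bk}(\tilde G-\tilde R)=\frac{4\pi\hat\gamma(\bw_{\bk})}{V|\bw_{\bk}|^2}.
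\end{align}
Let $M$ be the orthogonal projection of $\tilde G-\tilde R$ onto $\TK$, and let
$\beta=\sup_{|\bm\xi|\ge\omega}|\hat\gamma(\bm\xi)|$. There are at most $26j^2$
indices with $|\bk|_\infty=j$, so Parseval's theorem gives
\begin{align}\label{eq:parseval}
  \|\tilde G-\tilde R-M\|_{L^2(\Omega)}^2
  \le\frac{L\beta^2}{\pi^2}\sum_{|\bk|_\infty>K}\frac1{|\bk|^4}
  \le\frac{26L\beta^2}{\pi^2K}=\frac{52\beta^2}{\pi\omega}.
\end{align}
Finally, $\beta\le2e^{-c}$ and $2\sqrt{52/\pi}<9$.
\end{proof}

\begin{remark}[The PSWF split]\label{rem:pswf}
The estimate~\eqref{eq:parseval} also applies to the split of~\cite{BTK}, for
which $\hat\gamma(\bm\xi)=\psi_0^c(|\bm\xi|/\omega)/\psi_0^c(0)$.
By~\eqref{eq:pswftail} and the asymptotics in~\cite{Fuchs,Slepian65}, in this
case $\beta=\psi_0^c(1)/\psi_0^c(0)=\mathcal O(c^{1/2}e^{-c})$. The normalized
error of the PSWF split is thus $\mathcal O(c^{1/2}e^{-c})$. For even $m$ some
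modes with $|\bk|_\infty=K$ are dropped as well, which changes only the constant.
\end{remark}

\subsection{Spectral leakage of window functions}

The window of~\cite{BTK} is a tensor product of PSWFs on $[-\alpha,\alpha]^3$,
chosen for its spectral concentration. We now determine how far the volume of the
support can be reduced under that criterion. Let $\Pi$ be the orthogonal
projection of $L^2(\R^3)$ onto the functions with spectrum in
$[-\omega,\omega]^3$. The least leakage of a window supported in $S\subset\R^3$ is
\begin{align}
  \mathcal L(S):=\inf\bigl\{\|\varphi-\Pi\varphi\|_2:\ \|\varphi\|_2=1,\
  \varphi=0\text{ outside }S\bigr\}.
\end{align}

\begin{proposition}\label{prop:window}
Let $c:=\omega\alpha\ge1$. Every measurable $S\subset\R^3$ with
$0<r(S)\le\alpha$ satisfies $\mathcal L(S)\ge\frac12c^{-1/2}e^{-c}$, while
$\mathcal L(B_\alpha)\le6c^{3/2}e^{-c}$.
\end{proposition}

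\begin{proof}
Let $\varphi$ be admissible for $S$, let $F=\Pi\varphi$, and suppose that
$\|\varphi-F\|_2\le\varepsilon$ with $0<\varepsilon\le1$. Put
$\tau=\varepsilon\sqrt{\omega/(4\pi\alpha^2)}$. The points outside $S$ where
$|F|>\tau$ have volume at most $4\pi\alpha^2/\omega$. Hence
$r(\{|F|>\tau\})\le\alpha+1/\omega$, and Theorem~\ref{thm:free} gives
$\|F\|_\infty\le\tau\cosh(c+1)$. Therefore
\begin{align}
  1-\varepsilon^2\le\|F\|_2^2=\langle F,\varphi\rangle\le\|F\|_\infty|S|^{1/2}
  \le\varepsilon\sqrt{c/3}\,\cosh(c+1).
\end{align}
It follows that
$1\le\varepsilon\bigl(1+\sqrt{c/3}\cosh(c+1)\bigr)\le2\varepsilon\sqrt c\,e^c$.

For the ball, take $F(\bx)=D_{\omega-1/\alpha,\alpha}(\bx)\prod_j\sinc(x_j/\alpha)$,
which has spectrum in $[-\omega,\omega]^3$. Its $L^2$ norm outside $B_\alpha$ is
at most $(\pi\alpha)^{3/2}$. The Cauchy--Schwarz inequality in Fourier space
gives $\|F\|_2\ge(\pi/\omega)^{3/2}F(\bm0)$, and $F(\bm0)=\cosh(c-1)$. The sine
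of the angle between $F$ and its restriction to $B_\alpha$ is thus at most
$c^{3/2}/\cosh(c-1)\le6c^{3/2}e^{-c}$. Take $\varphi$ to be the normalized
restriction.
\end{proof}

The leakage of the tensor-product PSWF window is asymptotic to a constant times
$c^{1/4}e^{-c}$~\cite{Fuchs}, and its support has volume $8\alpha^3$. As the
prescribed leakage tends to zero, the least possible volume is therefore
$\pi/6+o(1)$ times that of the tensor-product window. Windows supported in a ball
are classical~\cite{Slepian64,Lewitt}. The new part is that no other set of the
same volume has a better exponential rate.

\section{Parameter selection}
\label{sec:param}

We now express Theorem~\ref{thm:split} in terms of a tolerance. For simplicity we
take $m=2K$, so that the grid spacing is $h=\pi/\omega$.

\begin{corollary}\label{cor:volume}
Let $\ell=\log(1/\varepsilon)$ be sufficiently large and let $K\ge2\ell$. Let $v$
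be the infimum of $|S|$ over all measurable $S\subset\Omega$ with
$\sqrt\omega\,\Err(S,K)\le\varepsilon$. Then, with absolute implied constants,
\begin{align}\label{eq:volume}
  \frac v{h^3}=\frac4{3\pi^2}\,\ell^3
  \Bigl(1+\mathcal O\Bigl(\frac{\log\ell}\ell+\frac{\ell^2}{K^2}\Bigr)\Bigr).
\end{align}
The PSWF split has normalized error at most $\varepsilon$ with a ball whose
volume also satisfies~\eqref{eq:volume}.
\end{corollary}

\begin{proof}
A set with $\omega r(S)=c$ has $|S|/h^3=4c^3/(3\pi^2)$, and the condition
$r\le L/4$ reads $c\le\pi K/2$. For the upper bound take $c=\ell+\log9$
in~\eqref{eq:upper}, or $c=\ell+\log\ell$ in Remark~\ref{rem:pswf}.

For the lower bound take $c=\ell-6\log\ell-\ell^3/K^2\ge c_0$ and $r=c/\omega$.
By~\eqref{eq:rstar}, $\omega r_*\le c+c^3/(4K^2)\le\ell-6\log\ell$.
Then~\eqref{eq:lower} shows that every $S$ with $r(S)\le r$ has normalized error
at least $\ell^{-5}\ell^6e^{-\ell}>\varepsilon$.
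\end{proof}

The rule $\omega r_c\approx\log(1/\varepsilon)$ with a spherical cutoff, used
in~\cite{ESP,BTK}, thus minimizes the product of the numbers of neighbors and
Fourier modes per particle to leading order, as $\varepsilon\to0$ and
$\ell/K\to0$. By Proposition~\ref{prop:rms}, the leading term cannot be lowered
by changing the diagonal scaling, or by any window that
satisfies~\eqref{eq:lowpass}.

\section{Conclusions}
\label{sec:concl}

In three dimensions, enlarging the spectrum from a ball to the circumscribed cube
does not change the sharp Remez constant on $\R^3$. As a consequence, the
spherical cutoff of the PSWF split has asymptotically the least volume among all
cutoff regions for translation-invariant splits on a cubic grid. The cubic
support of the tensor-product window exceeds the least volume by the asymptotic
factor $6/\pi$, when windows are compared by their leakage.

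Theorem~\ref{thm:free} is exact, but its application to the Coulomb kernel is
asymptotic. We have not computed $c_0$. The bounds~\eqref{eq:lower}
and~\eqref{eq:upper} differ by a power of $c$, and their exponents differ when
$r/L$ is fixed. The results do not cover near-field corrections that depend on
the position of a pair relative to the grid, other grid geometries, or windows
that violate~\eqref{eq:lowpass}. Proposition~\ref{prop:window} concerns leakage,
and it does not determine the least support for a prescribed aliasing error.
Finally, we do not know the first dimension in which~\eqref{eq:free} fails.

\appendix

\section{Proofs of Lemmas~\ref{lem:gd} and~\ref{lem:bernstein}}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:gd}]
Both sides vanish at $E=0$. The derivative of their difference is
$g(E)\gd(E)/\cosh E$, where $g(E)=3\sinh E-\gd(E)\cosh E-2E$. We have $g(0)=0$ and
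\begin{align}
  g'(E)=3(\cosh E-1)-\gd(E)\sinh E=\bigl(3\tanh(E/2)-\gd E\bigr)\sinh E .
\end{align}
This is nonnegative because $\gd E=2\arctan(\tanh(E/2))\le2\tanh(E/2)$.
\end{proof}

The next proof is an averaged form of the classical zero-counting proof of
Bernstein's inequality. Pointwise inequalities of a similar kind on several
intervals, stated in terms of equilibrium densities, are due to
Lukashov~\cite{Lukashov}.

\begin{proof}[Proof of Lemma~\ref{lem:bernstein}]
First let $f$ be a nonconstant real trigonometric polynomial of one variable,
with period $2\pi$ and degree at most $N$. Let $s$ be the length of $\{|f|>1\}$
in a period. The open set $U=\{|f|<1\}$ has length $2\pi-s$, since $|f|=1$ at
only finitely many points. On $U$ the function $\psi=\arccos f$ is smooth, and
$|f'|\le|\psi'|$.

For all but at most one $\phi\in[0,2\pi)$, the polynomial
$f(\theta)-\cos(N\theta+\phi)$ is not identically zero, and so has at most $2N$
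zeros in a period. A point $\theta\in U$ is a zero exactly when
$\phi\equiv\pm\psi(\theta)-N\theta\pmod{2\pi}$. The two signs exclude each other
because $0<\psi<\pi$. Integrating the number of zeros in $U$ over $\phi$ gives
\begin{align}
  \int_U\bigl(|\psi'-N|+|\psi'+N|\bigr)\dd\theta\le4\pi N .
\end{align}
The integrand equals $2N+2(|\psi'|-N)_+$, so $\int_U(|\psi'|-N)_+\dd\theta\le Ns$.
Hence the set where $|f|\le1$ and $|f'|>(1+\lambda)N$ has length at most
$s/\lambda$. This conclusion is trivial for constant $f$.

In three variables, apply this to $f/\tau$ on each line parallel to the $j$th
axis, after rescaling the period. By Fubini's theorem, the set where $|f|\le\tau$
and $|\partial_jf|>(1+\lambda)\Lambda\tau$ has volume at most $|A|/\lambda$. Let
$A'$ be its union with $A$.
\end{proof}

\end{document}
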